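# Periodic Updates in Myopic Load Balancing: A Tight Inverse-Logarithmic Gap for Quadratic Link Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The myopic algorithm of Shafiee and Ghaderi sends each arriving flow along a path of least marginal cost, and it is asymptotically optimal for exponential flow durations. Its authors suggest allowing more general durations, and recomputing the paths only periodically. We determine the worst-case price of doing both. We assume quadratic link costs, Poisson arrivals and a duration law common to all flows, and we work in the limit of many flows. Let $N$ be the number of updates per mean flow duration. When path diversity and the coefficient of variation of the durations are bounded, the performance ratio is $1+O(1/\log N)$. For arbitrarily large $N$, we construct such an instance, with a prescribed path set and two possible durations, whose steady-state ratio is $1+\Omega(1/\log N)$. The lower bound also holds for constant durations if the network starts empty and the many-flow limit is taken first. In contrast, exponential durations give $1+O(1/N)$. A discounted version of the algorithm, which uses the mean duration, attains $1+O(1/N)$ at bounded path diversity for every duration law with finite mean.**

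***Index Terms*—Load balancing, routing algorithms, stale information, fluid limits, lower bounds.**

## I. Introduction

Congestion-aware routing in a datacenter must place flows online, without splitting or moving them. Shafiee and Ghaderi [1] showed that a very simple rule suffices. If each flow takes a path of least marginal cost, the ratio of the steady-state cost to the optimum tends to $1$ as the number of flows grows.

Their theorem assumes exponential durations and a new path computation for every flow. They remark that the first assumption can be relaxed, for example to durations whose hazard rate is bounded below. To ease the second, they propose in their conclusion to compute paths periodically and reuse them between updates.

How often must the paths be recomputed? Suppose there are $N$ updates per mean flow duration. Each routing table then places only a $1/N$ share of the load, so one expects a loss of order $1/N$. This is correct for exponential durations. We show that for general durations the worst-case loss is of order $1/\log N$. Guaranteeing a loss of at most $\varepsilon$ can therefore take $e^{\Omega(1/\varepsilon)}$ updates per duration, rather than $O(1/\varepsilon)$.

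### A. Related Work

The first related line of work concerns stale information. Mitzenmacher [2] studied the herding caused by periodic load reports. The closest routing result is by Fischer and Vöcking [3], who show that best response can oscillate under periodic updates and that sufficiently smooth rules converge. Their agents revise at memoryless times, which corresponds to exponential durations. Gradient-based routing with delayed feedback is analyzed in [4], [5]. With current information, Kara, Martins and Arcak [6] prove convergence of pairwise comparison dynamics in potential games under Erlang revision times. We know of no earlier tight bound for periodic myopic routing with general durations.

The second line is optimization and learning with limited memory. For exponential durations, our fluid model is the Frank–Wolfe method [7] with a constant step, and our $O(1/N)$ bound adapts its standard analysis [8]. For constant durations, the model is a best response to a sliding window. Related window-based learners can have constant regret against an adversary [9], [10]. Our setting has no adversary: traffic is stationary, and the loss does tend to zero.

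The third line supplies our tools. The upper bound uses a multiplier of the O'Shea–Zames–Falb type [11]. Building bad periodic trajectories from Fourier modes in high dimension appears in Kharitenko and Scherer [12], and a related cycle construction appears in [13]. Our harmonic weighting of the modes was suggested by the logarithmic norm of triangular truncation [14]. Beyond these ideas, we need a multiplier and a trajectory whose orders match, and a network that reaches the bad trajectory from every routing history.

### B. Contributions

All results are for quadratic costs, Poisson arrivals and a common duration law, in the limit of many flows.

- **A lower bound.** We construct networks with one flow type, a prescribed path set and bounded path diversity whose optimality gap is $\Omega(1/\log N)$. This holds in steady state for a two-point duration law. It holds for constant durations, from an empty start, when the many-flow limit is taken first.
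- **A matching upper bound.** The gap is $O(1/\log N)$ in every topology, provided that path diversity and the coefficient of variation of the durations are bounded.
- **A remedy.** Replacing measured congestion by a discounted count of past arrivals gives a gap of $O(1/N)$ at bounded path diversity, for every duration law with finite mean.

### C. Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For random variables, $\langle X,Y\rangle=\mathbb E[XY]$, and for tuples we add the inner products of the components. The vector $\mathbf 1_i$ indicates the links of path $i$. The imaginary unit is $\mathrm i$, and logarithms are natural.

## II. Model and Problem Statement

### A. Network and Traffic Model

We use the model of [1], except for the durations. The network has link set $E$ and finitely many flow types. Type $j$ has size $s_j$ and a set $R_j$ of available paths between its endpoints. As in [1], $R_j$ may be any nonempty set chosen by the operator.

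Type-$j$ flows arrive as a Poisson process of rate $r\lambda_j$, where $r$ is the scaling parameter. Durations are independent copies of a random variable $S>0$ with finite mean, and $\rho_j=\lambda_j\mathbb ES$. The network is empty at time $0$.

Let $Z^r_l(t)$ be the total size of the flows on link $l$ at time $t$. The network cost is $\frac12\|Z^r(t)\|^2$. This is the case $\alpha=1$ of [1], which is the one used in its simulations.

### B. Problem Formulation

A routing table selects one path per type. The mean load vectors of the tables, divided by $r$, form the set
$$V=\Big\{\sum_j\rho_js_j\mathbf 1_{i_j}:\ i_j\in R_j\Big\}.$$
Let $z^\star$ be the point of least norm in $\operatorname{conv}V$. The optimal steady-state cost is $(1+o(1))\,r^2\|z^\star\|^2/2$. Indeed, Jensen's inequality gives the lower bound, and independent random routing with mean $rz^\star$ has variance $O(r)$. We therefore define the *optimality gap* over $[0,T]$ as
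$$\Gamma(r,T)=\frac1T\int_0^T\frac{\mathbb E\|Z^r(t)\|^2}{r^2\|z^\star\|^2}\,dt-1.$$
Limits written $r,T\to\infty$ are joint limits. They include the steady-state order of [1], in which $T\to\infty$ first.

Let $\tau$ be the update period and $\Delta$ the diameter of $V$. Our bounds involve
$$N=\frac{\mathbb ES}{\tau},\qquad \sigma=\frac{\sqrt{\mathbb E[S^2]}}{\mathbb ES},\qquad D=\frac{\Delta^2}{\|z^\star\|^2}.$$
We assume $N\ge2$ and call $D$ the *path diversity*. For example, one type on $m\ge2$ parallel links has $D=2m$.

## III. Algorithm Description

Algorithm 1 is the differential form of the myopic rule of [1], evaluated periodically.

> **Algorithm 1: Periodic Myopic Algorithm**
>
> At each time $n\tau$, $n\ge0$, and for each type $j$:
>
> 1. Choose a path $i_j(n)\in R_j$ that minimizes $\langle Z^r(n\tau),\mathbf 1_i\rangle$, with ties resolved uniformly at random.
> 2. Use this path for all type-$j$ flows that arrive in $(n\tau,(n+1)\tau]$.

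## IV. Performance Analysis via Fluid Limits

### A. Description of the Fluid Process

Put $v_n=\sum_j\rho_js_j\mathbf 1_{i_j(n)}$ for $n\ge0$, and $v_n=0$ for $n<0$. The fluid load generated by these tables is
$$z(t)=\frac1{\mathbb ES}\int_0^\infty \mathbb P(S>u)\,v_{\lfloor (t-u)/\tau\rfloor}\,du. \tag{1}$$
At update times this becomes
$$z_n:=z(n\tau)=\sum_{k\ge1}a_kv_{n-k},\qquad a_k=\frac1{\mathbb ES}\int_{(k-1)\tau}^{k\tau}\mathbb P(S>u)\,du. \tag{2}$$
The weights $a_k$ are nonincreasing and sum to $1$, and $a_1\le1/N$. With $b_k=a_k-a_{k+1}\ge0$, we have
$$z_{n+1}-z_n=\sum_{k\ge1}b_k(v_n-v_{n-k}),\qquad \sum_kb_k=a_1. \tag{3}$$
The next two lemmas are proved in Section VII.

*Lemma 1 (Fluid Approximation): For a fixed instance, $\sup_t\mathbb E\|Z^r(t)/r-z(t)\|^2=O(1/r)$.*

*Lemma 2 (Stationary Limit): For any sequence with $r,T\to\infty$, there are a subsequence and a stationary process $(v_n)_{n\in\mathbb Z}$ in $V$ with the following properties. With $z_n$ given by (2), almost surely*
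$$\langle z_n,v_n\rangle=\min_{v\in V}\langle z_n,v\rangle. \tag{4}$$
*Along the subsequence,*
$$\limsup\Gamma(r,T)\le\frac{2G+2\Delta^2/N^2}{\|z^\star\|^2},\qquad G:=\mathbb E\|z_0\|^2-\|z^\star\|^2. \tag{5}$$

### B. Main Results

*Theorem 1 (Lower Bound): There are absolute constants $c>0$ and $L_0$ with the following property. For every integer $L\ge L_0$ and each duration law below, there is a network with one flow type, a prescribed path set and $D\le4$ on which Algorithm 1 satisfies the stated bound.*

*(a) If $S=\tau$ with probability $2/3$ and $S=(L+\frac12)\tau$ otherwise, so that $N=(L+\frac52)/3$ and $\sigma^2\le3$, then*
$$\liminf_{r,T\to\infty}\Gamma(r,T)\ge\frac c{\log N}.$$

*(b) If $S=(L+\frac12)\tau$ is constant, then*
$$\liminf_{T\to\infty}\,\liminf_{r\to\infty}\Gamma(r,T)\ge\frac c{\log N}.$$

*Theorem 2 (Upper Bounds): There is an absolute constant $C$ such that Algorithm 1 satisfies the following on every network.*

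*(a) If $\sigma<\infty$, then $\limsup_{r,T\to\infty}\Gamma(r,T)\le C\sigma D/\log N$.*

*(b) If $\mu>0$ and $\mathbb P(S>u+t)\le e^{-\mu t/\mathbb ES}\,\mathbb P(S>u)$ for all $u,t\ge0$, then $\limsup_{r,T\to\infty}\Gamma(r,T)\le CD/(\mu N)$.*

Exponential durations satisfy (b) with $\mu=1$. So on the networks of Theorem 1, changing only the shape of the duration law changes the gap from $O(1/N)$ to $\Theta(1/\log N)$. The short flows in Theorem 1(a) carry only an $O(1/N)$ share of the load.

### C. Proof of Theorem 2

By Lemma 2, it suffices to bound $G$. Convexity and (4) give
$$G\le2\,\mathbb E\langle z_0,z_0-z^\star\rangle\le2\,\mathbb E\langle z_0,z_0-v_0\rangle. \tag{6}$$

*Proof of part (b):* Let $m_k=\mathbb E\langle z_0,v_{-k}-v_0\rangle$, which is nonnegative by (4). Since $\mathbb E\|z_1\|^2=\mathbb E\|z_0\|^2$, equation (3) gives
$$2\sum_kb_km_k=\mathbb E\|z_1-z_0\|^2\le\Delta^2/N^2.$$
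The right side of (6) equals $2\sum_ka_km_k$. Hence
$$b_k\ge\epsilon a_k\ \text{ for all }k\quad\Longrightarrow\quad G\le\frac{\Delta^2}{\epsilon N^2}. \tag{7}$$
Integrating the hypothesis at $u=0$ shows that $\mu\le1$. We may therefore take $\epsilon=1-e^{-\mu/N}\ge\mu/(2N)$. □

*Proof of part (a):* Let $\bar v=\mathbb Ev_0$. By Herglotz's theorem, there is a measure $\nu$ on $[0,\pi]$, of mass at most $\Delta^2$, such that
$$\mathbb E\langle v_0-\bar v,v_h-\bar v\rangle=\int\cos(h\omega)\,d\nu(\omega).$$
Let $K$ be a random integer with $\mathbb P(K=k)=b_k/a_1$. For $x=e^{-\mathrm i\omega}$, define
$$A=\sum_ka_kx^k,\qquad B=\mathbb E[x^K],\qquad X=\operatorname{Re}(1-B)=2\,\mathbb E\sin^2(\omega K/2).$$
Summation by parts and (6) give, respectively,
$$(1-x)A=a_1x(1-B),\qquad G\le2\int\big(|A|^2-\operatorname{Re}A\big)\,d\nu. \tag{8}$$

*Step 1: $X$ is small on average at low frequencies.* By (4), for every $h\ge1$,
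$$0\ge\mathbb E\langle z_0,v_0-v_h\rangle=\int\operatorname{Re}[A(1-x^h)]\,d\nu=a_1\int\operatorname{Re}\Big[(1-B)\sum_{m=1}^hx^m\Big]d\nu.$$
Nonnegative combinations of these inequalities show that $\int\operatorname{Re}[(1-B)Q]\,d\nu\le0$ whenever $Q=\sum_{m\ge1}Q_mx^m$ has nonnegative, nonincreasing and summable coefficients. With $\varrho=1-1/N$, we take
$$Q=\big(3-\log(1-\varrho x)\big)^2-9,\qquad Q_m=\frac{\varrho^m}m\Big(6+2\sum_{k<m}\frac1k\Big).$$

Put $u=3-\log|1-\varrho x|\ge3-\log2$. The imaginary part of the logarithm has absolute value at most $\pi/2\le u/\sqrt2$. Thus $\operatorname{Re}Q\ge u^2/2-9$ and $|\operatorname{Im}Q|\le\pi u$. Since $|B|\le1$, we also have $0\le X\le2$ and $|\operatorname{Im}B|\le\sqrt{2X}$. Therefore
$$\operatorname{Re}[(1-B)Q]\ge\tfrac12u^2X-18-\pi\sqrt{2u^2X}\ge\tfrac14u^2X-38,$$
and so $\int u^2X\,d\nu\le152\Delta^2$.

For $\omega\le N^{-1/2}$ we have $|1-\varrho x|\le2N^{-1/2}$, hence $u\ge\frac12\log N$. By Cauchy–Schwarz,
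$$\int_{\omega\le N^{-1/2}}\sqrt X\,d\nu\le\frac{25\Delta^2}{\log N}. \tag{9}$$

*Step 2: $X$ controls the gap.* Let $A_k=\frac1k\sum_{m=1}^kx^m$. We claim that
$$|A_k|^2-\operatorname{Re}A_k\le|A_k|\,|1-A_k|\le\pi|\sin(\omega k/2)|.$$
If $\omega k\le\pi$, use $|A_k|\le1$ and $|1-A_k|\le\omega k\le\pi\sin(\omega k/2)$. Otherwise, use $|1-A_k|\le2$ and
$$|A_k|=\frac{|\sin(\omega k/2)|}{k\sin(\omega/2)}\le|\sin(\omega k/2)|.$$

We have $\mathbb EK=1/a_1$ and $A=\mathbb E[KA_K]/\mathbb EK$. Also, by (2),
$$\frac{\mathbb E[K^2]}{(\mathbb EK)^2}=a_1\sum_k(2k-1)a_k\le\sigma^2+\frac1N\le2\sigma^2.$$
Jensen's inequality and Cauchy–Schwarz now give
$$|A|^2-\operatorname{Re}A\le\pi\,\frac{\mathbb E[K|\sin(\omega K/2)|]}{\mathbb EK}\le\pi\sigma\sqrt X.$$
For $\omega>N^{-1/2}$ we use instead the identity in (8), which gives $|A|\le\pi/(N\omega)\le\pi/\sqrt N$. Combining these bounds with (8) and (9),
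$$G\le2\Delta^2\Big(\frac{25\pi\sigma}{\log N}+\frac{2\pi}{\sqrt N}\Big).$$
Since $\sigma\ge1$, part (a) follows from (5). □

## V. The Lower Bound Construction

The myopic rule judges a path by its congestion on arrival, although the flow stays for a whole duration. We design wasteful paths whose congestion rotates, so that one of them always looks almost as cheap as any alternative. We call this rotation a *wave*. A *clock* then makes the system alternate between erasing its history and following the wave.

This section works with vectors, and Section VII turns them into paths. Throughout, $L$ is large. For the two laws of Theorem 1, $a_k=\kappa_k/\Lambda$, where $\Lambda=\sum_k\kappa_k$ and
$$(\kappa_1,\dots,\kappa_{L+1})=\begin{cases}(3,1,\dots,1,\frac12)&\text{in case (a)},\\ (1,1,\dots,1,\frac12)&\text{in case (b)}.\end{cases}$$
All later weights vanish. In both cases,
$$\Lambda\le\frac{3L}2,\qquad a_1\le\frac3L,\qquad b_L=b_{L+1}=\frac1{2\Lambda},\qquad \sum_k\Big|a_k-\frac{1\{k\le L\}}L\Big|\le\frac5L. \tag{10}$$

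### A. The Wave

*Lemma 3: There are a number $\beta\le\frac14$ with $\beta=\Omega(1/\log L)$ and a periodic sequence of random variables $(p_n)_{n\in\mathbb Z}$ with the following properties. We have $|p_n|\le1$ and $\|p_n\|^2\le\frac12$, and $\langle p_n,p_m\rangle$ depends only on $|n-m|$. Moreover, $W(h):=\frac1L\sum_{k=1}^L\langle p_{-k},p_h\rangle$ satisfies*
$$W(0)\le-\beta+\frac1L,\qquad W(h)\ge-\beta-\frac1L\quad\text{for all }h\in\mathbb Z. \tag{11}$$

*Proof of Lemma 3:* Set
$$\eta=\Big(\sum_{k=1}^{L-1}\frac1k\Big)^{-1},\qquad J=\lceil100/\eta\rceil,\qquad\theta=\frac{2\pi}J,\qquad\omega_k=2\pi k-\theta.$$
Then $15\theta\le\eta$, and $\eta\pi^2/6\le\frac12$ for large $L$. Let $g_1=1$ and $g_{k+1}=\eta/k^2$ for $1\le k<L$. Then $g:=\sum_kg_k\in[1,\frac32]$ and $\sum_kkg_k\le\frac52$. We first show that
$$\Phi(s):=\sum_{k=1}^Lg_k\cos(\omega_ks-\theta/2)\le\Phi(0)+\frac1L\quad\text{for all }s\in\mathbb R. \tag{12}$$

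Write $s=m+t$ with $m\in\mathbb Z$ and $|t|\le\frac12$, and let $P=1+\eta\sum_{k<L}e^{2\pi\mathrm ikt}/k^2$. Since $\operatorname{Re}P\ge\frac12$ and $|\operatorname{Im}P|\le2\pi|t|$, we have $|\arg P|\le4\pi|t|$. Hence
$$\Phi(s)=|P|\cos\big(\theta(m+\tfrac12)-\psi\big),\qquad \psi=(2\pi-\theta)t+\arg P,\qquad|\psi|\le6\pi|t|.$$
The number $\theta(m+\frac12)$ is at distance at least $\theta/2$ from $2\pi\mathbb Z$. So the cosine is at most $\cos(\theta/2)+\theta|\psi|/2$. For $|\psi|\le\theta/2$ this follows from the mean value theorem, and otherwise the bound is at least $1$. As $|P|\le\frac32$, we obtain
$$\Phi(s)\le|P|\cos(\theta/2)+15\theta|t|. \tag{13}$$

Next, let $\Psi=\sum_{k<L}(1-\cos2\pi kt)/k^2\ge0$. The infinite series sums to $\pi^2|t|(1-|t|)$, so $\Psi\ge4|t|-4/L$. Keeping only the terms with $k=1$ or $k'=1$,
$$g^2-|P|^2=\sum_{k,k'}g_kg_{k'}\big(1-\cos2\pi(k-k')t\big)\ge2\eta\Psi.$$
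Since $g+|P|\le3$, this gives $|P|\le g-\eta\Psi/2\le g-2\eta|t|+1/L$. Substituting in (13) and using $\cos(\theta/2)\ge\frac12$ proves (12).

Now let $w_k=\frac18g_kL\sin\frac{\omega_k}{2L}$. These numbers are nonnegative and sum to at most $\frac\pi8\sum_kkg_k<1$. With probability $w_k$, let the whole sequence be $p_n=\cos(\omega_kn/L+\Theta)$, where $\Theta$ is an independent uniform phase. With the remaining probability, let it be zero. The sequence has period $LJ$, and
$$\langle p_n,p_m\rangle=\tfrac12\sum_kw_k\cos\big(\omega_k(n-m)/L\big).$$
Summing a geometric series gives
$$\frac1L\sum_{m=1}^L\cos\frac{\omega_k(m+h)}L=-\frac{\sin(\theta/2)}{L\sin\frac{\omega_k}{2L}}\cos\Big(\omega_k\frac{h+1/2}L-\frac\theta2\Big).$$
Thus $W(h)=-\frac1{16}\sin(\theta/2)\,\Phi\big((h+\frac12)/L\big)$. Take $\beta=\frac1{16}\sin(\theta/2)\Phi(0)=\frac g{32}\sin\theta$. The first inequality in (11) follows from $|\Phi'|\le16$, and the second from (12). □

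### B. Options and Runs

Let $M\ge2L^2$ be a multiple of $LJ$, and let $0<\delta\le1/M$. Both will be fixed in Lemma 5. A *label* is an element $\ell$ of the cycle $\mathbb Z_{8M}$, and $|\ell|$ is its distance from $0$.

*Signals.* The amplitude $\xi_\ell=\min\{1,\max\{0,|\ell|/M-2\}\}$ is $0$ for $|\ell|\le2M$ and $1$ for $|\ell|\ge3M$. Define
$$y_\ell=\sqrt{1+\beta\xi_\ell^2},\qquad q_\ell=(\xi_\ell p_\ell,\,y_\ell),\qquad\mathcal K=\operatorname{conv}\{q_\ell\}.$$
The point of least norm in $\mathcal K$ is $q^\star=q_0=(0,1)$, and $\|q-q^\star\|\le1$ for all $q\in\mathcal K$. Fix a finite $\delta$-net $\mathcal K_\delta\subseteq\mathcal K$ that contains every $q_\ell$.

*Clock vectors.* Let $\chi_\ell,\chi'_\ell$ be independent uniform signs, and put $e_\ell=\chi_{\ell+1}-\chi_\ell+4\chi'_\ell$. Then $\langle e_\ell,e_{\ell'}\rangle$ is $18$ for equal labels, $-1$ for neighbors, and $0$ otherwise. In case (b) only, multiply $\chi_0$ by $\sqrt3/2$, so that $\langle e_{-1},e_0\rangle=-\frac34$.

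*Options.* Let $\gamma=20/L$ and $\phi(q)=1+\gamma(1+\|q-q^\star\|^2)$. An option consists of a label, a signal and a toll. There are two kinds:

- the *free* options $(\ell,q,\phi(q))$, for every label $\ell$ and every $q\in\mathcal K_\delta$;
- the *scripted* options $(\ell,q_\ell,1)$, for $|\ell|>2M$.

The vector of an option $(\ell,q,\phi)$ is $U=(25e_\ell,q,\phi)$.

*Definition 1 (Run):* Consider options $(\ell_n,x_n,\phi_n)$ with vectors $U_n$, and write
$$\bar U_n=\sum_ka_kU_{n-k}=(25\bar e_n,\bar x_n,\bar\phi_n).$$
The choice at time $n$ is *$\delta$-greedy* if $\langle\bar U_n,U_n\rangle\le\langle\bar U_n,U\rangle+\delta$ for every option vector $U$. A *run* is a sequence that is $\delta$-greedy at all $n\ge0$. In case (a), the options before time $0$ are arbitrary. In case (b), $U_n=0$ for $n<0$, and $\ell_0=0$.

The *window* at time $n$ consists of the previous $L+1$ choices. Time $n$ is *high* if its own choice and all choices in its window are scripted and have amplitude $1$.

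*Proposition 1: For suitable $M$ and $\delta$, there is $n_1$ such that, in every run and for every $n\ge n_1$, at least $n/9$ of the times $0,\dots,n-1$ are high.*

### C. Proof of Proposition 1

We first show that the labels circle at unit speed, whatever the signals do.

*Lemma 4 (Clock): There is $n_0=n_0(L,M)$ such that, in every run, $\ell_{n+1}-\ell_n$ is constant for $n\ge n_0$ and equals $1$ or $-1$.*

*Proof of Lemma 4:* Fix a label and minimize $\langle\bar x_n,q\rangle+\bar\phi_n\phi$ over its options. The minimum exceeds $\min_{q\in\mathcal K}\langle\bar x_n,q\rangle+\bar\phi_n$ by an amount between $0$ and $2\gamma\bar\phi_n\le4\gamma$. Hence $\ell_n$ minimizes
$$I(\ell):=\Lambda\langle\bar e_n,e_\ell\rangle$$
up to an error of $\Lambda(4\gamma+\delta)/625<1/5$. Call a label *occupied* if it occurs in the window, and *vacant* otherwise.

*Case (b).* Suppose the labels so far are $0,1,\dots,n-1$, modulo $8M$. Occupied labels have $I>0$. Only two vacant labels have $I\ne0$, namely label $n$ and the label just behind the window. For $n\le L$, their values are $-1$ and $-\frac34$. For $n>L$, the first is at most $-\frac34$ and the second is at least $-\frac12$. So $\ell_n=n$.

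*Case (a).* Here $I(\ell)=18Y(\ell)-Y(\ell-1)-Y(\ell+1)$, where $Y(\ell)=\sum_k\kappa_k1\{\ell_{n-k}=\ell\}$. Let $m(\ell)$ be the multiplicity of $\ell$ in the window, and let $m^*=\max_\ell m(\ell)$.

Some vacant label has an occupied neighbor, so $\min I\le-\frac12$ and $I(\ell_n)<0$. This gives $18(m(\ell_n)-\frac12)<2m^*+2$, and hence $m(\ell_n)\le\max\{0,m^*-2\}$. Thus $m^*$ never increases, and while $m^*>1$ it decreases within every $L+1$ steps. After $(L+1)^2$ steps, the labels in the window are distinct and only vacant labels are chosen.

There is then a maximal arc of vacant labels of length at least $L+2$. Two distinct occupied labels border it, and at most one of them is the oldest in the window. Hence $\min I\le-1$ and $I(\ell_n)<-\frac45$.

As long as no label of this arc is chosen, the arc grows within every $L+1$ steps, because a bordering label leaves the window. So one of its labels, say $\ell$, is chosen within $8M(L+1)$ steps. Since $I(\ell)<-\frac45$, this label is an end of the arc, and its occupied neighbor is not the oldest. By symmetry, let that neighbor be $\ell-1$.

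At the next step, $\ell-1$ is still occupied and $I(\ell+1)\le-3$. Every other vacant label has $I\ge-2$, so $\ell+1$ is chosen. This argument repeats forever. The next label is vacant for the first $L+1$ steps because it lies in the arc, and afterwards because the window consists of consecutive labels. □

On the arc $|\ell|\le2M$ only free options exist. We next show that their tolls erase the history.

*Lemma 5 (Reset): One can choose $M$ and then $\delta$, depending only on $L$, so that the following holds. If a run uses free options at $4M+1$ consecutive nonnegative times, then $\|x_n-q^\star\|\le1/L$ at the last $L+1$ of them.*

*Proof of Lemma 5:* Discard the first $L+1$ of these times, so that the window contains only free options. Write $u_n=(x_n,\phi(x_n))$, $\bar u_n=(\bar x_n,\bar\phi_n)$ and $u^\star=(q^\star,1+\gamma)$. We use the Lyapunov function $\mathcal E_n=\frac12\|\bar u_n\|^2-\frac12\|u^\star\|^2$. Since $\|\bar x_n\|\ge1$,
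$$\gamma\sum_ka_k\|x_{n-k}-q^\star\|^2=\bar\phi_n-(1+\gamma)\le\mathcal E_n\le4. \tag{14}$$

The function $f(q)=\langle\bar x_n,q\rangle+\bar\phi_n\phi(q)$ is $3$-Lipschitz on $\mathcal K$. Comparing free options with label $\ell_n$, we see that $x_n$ minimizes $f$ over $\mathcal K$ up to $4\delta$. Also, $f$ is quadratic with leading coefficient at least $\gamma$. Evaluating it at the midpoint of $x_n$ and $q$ gives
$$f(x_n)-f(q)\le-\tfrac\gamma2\|x_n-q\|^2+8\delta\qquad(q\in\mathcal K).$$
Identity (3) holds for $\bar u_n$, and $\|u_n-u_{n-k}\|^2\le2\|x_n-x_{n-k}\|^2$. Using (10),
$$\begin{aligned}\mathcal E_{n+1}-\mathcal E_n&\le\sum_kb_k\big(f(x_n)-f(x_{n-k})\big)+\frac{a_1}2\sum_kb_k\|u_n-u_{n-k}\|^2\\&\le-\frac7L\sum_kb_k\|x_n-x_{n-k}\|^2+\delta.\end{aligned} \tag{15}$$
Summing over the at most $4M$ remaining times, with $\delta\le1/M$, yields
$$\sum_n\sum_kb_k\|x_n-x_{n-k}\|^2\le2L.$$

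Fix $\epsilon>0$, and recall that $b_L=b_{L+1}=1/(2\Lambda)$. If $M$ is large enough in terms of $L$ and $\epsilon$, there are $L+2$ consecutive times at which both $\|x_n-x_{n-L}\|$ and $\|x_n-x_{n-L-1}\|$ are at most $\epsilon$. For two successive such times, $x_n$ and $x_{n+1}$ are both within $\epsilon$ of $x_{n-L}$. At the last such time, therefore, $\|\bar u_n-u_n\|=O(L\epsilon)$, and
$$\mathcal E_n\le\langle\bar u_n,\bar u_n-u^\star\rangle\le\langle\bar u_n,\bar u_n-u_n\rangle+\delta\le O(L\epsilon)+\delta.$$
By (15), $\mathcal E\le O(L\epsilon)+5M\delta$ just after the last of the $4M+1$ times. Choose $\epsilon$, then $M$, and then $\delta$ so that this is at most $\gamma/(2\Lambda L^2)$. The claim follows from (14). □

*Lemma 6 (Following the Wave): Whenever a run traverses the whole arc $|\ell|\le2M$ after time $n_0$, it chooses scripted options throughout its next traversal of the arc $|\ell|>2M$.*

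*Proof of Lemma 6:* Assume that the labels increase. The other direction is identical, because $\xi$ is even and $\langle p_\ell,p_{\ell'}\rangle$ depends only on $|\ell-\ell'|$.

Let $\ell=\ell_n$ lie on the second arc. By Lemma 5 and induction, $\|x_{n-k}-q_{\ell-k}\|\le1/L$ throughout the window. The amplitude changes by at most $(L+1)/M\le1/L$ over the window. With (10), this gives
$$\|\bar x_n-\hat x\|\le\frac7L,\qquad\hat x:=\Big(\frac{\xi_\ell}L\sum_{k=1}^Lp_{\ell-k},\ y_\ell\Big).$$
For every label $\ell'$,
$$\langle\hat x,q_{\ell'}\rangle=\xi_\ell\xi_{\ell'}W(\ell'-\ell)+y_\ell y_{\ell'}.$$
By Cauchy–Schwarz, $y_\ell y_{\ell'}\ge1+\beta\xi_\ell\xi_{\ell'}$, with equality when $\ell'=\ell$. So (11) gives $\langle\hat x,q_{\ell'}\rangle\ge1-1/L$ and $\langle\hat x,q_\ell\rangle\le1+1/L$. Since $\mathcal K$ has diameter at most $2$,
$$\langle\bar x_n,q_\ell-q\rangle\le16/L\qquad(q\in\mathcal K).$$
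The toll of a free option costs at least $\bar\phi_n\gamma\ge20/L$ more than that of the scripted option. Every free option with label $\ell$ is therefore worse than the scripted one by at least $4/L>\delta$. □

*Proof of Proposition 1:* By Lemmas 4 and 6, after time $n_0+16M$ each cycle of $8M$ steps includes $2M+1$ consecutive scripted choices of amplitude $1$. At least $2M-L\ge M$ of these times are high. The fraction of high times thus has lower limit at least $1/8$, uniformly over runs. □

## VI. A Discounted Myopic Algorithm

The logarithm is not an inherent cost of periodic updates. It disappears if the controller treats the flows as though their durations were memoryless.

> **Algorithm 2: Periodic Discounted Algorithm**
>
> Start with $\hat Z_0=0$. At each time $n\tau$:
>
> 1. Choose paths as in Algorithm 1, with $\hat Z_n$ in place of $Z^r(n\tau)$.
> 2. At the end of the period, set $\hat Z_{n+1}=(1-1/N)\hat Z_n+\sum s_j\mathbf 1_{i_j(n)}$. The sum is over the flows that arrived in the period, with $j$ the type of the flow.

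This algorithm uses the mean duration. It needs neither the arrival rates nor the departure times.

*Theorem 3: On every network and for every duration law with finite mean, Algorithm 2 satisfies $\limsup_{r,T\to\infty}\Gamma(r,T)\le19D/N$.*

*Proof of Theorem 3:* Let $\hat a_k=\frac1N(1-\frac1N)^{k-1}$ and $\hat z_n=\sum_k\hat a_kv_{n-k}$. As shown in Section VII, Lemma 2 holds with $\hat z_n$ in place of $z_n$ in (4). Applying (7) to $\hat z_n$ with $\epsilon=1/N$ gives
$$\hat G:=\mathbb E\|\hat z_0\|^2-\|z^\star\|^2\le\Delta^2/N.$$
In the notation of Section IV-C, $\hat A=\sum_k\hat a_kx^k$ satisfies $|\hat A|\ge1/(1+N|1-x|)$. We also have $|A|\le1$ and, by the identity in (8), $|1-x||A|\le2/N$. Hence $|A|\le3|\hat A|$. Now
$$G=\big(\|\bar v\|^2-\|z^\star\|^2\big)+\int|A|^2\,d\nu,$$
and $\hat G$ has the same form with $\hat A$. The first term is nonnegative, so $G\le9\hat G$. Inequality (5) completes the proof. □

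## VII. Formal Proofs of Fluid Limits and Theorem 1

### A. Proofs of Fluid Limits

*Proof of Lemma 1:* Mark each arrival with its duration, and fix $t$. A type-$j$ flow that arrives at time $u\le t$ and takes path $i$ contributes $s_j\mathbf 1_i1\{S>t-u\}$ to $Z^r(t)$. Its path is determined before time $u$. So $Z^r(t)$ is the integral of a predictable function against the marked Poisson processes, and its compensator is $rz(t)$. The isometry for compensated Poisson integrals gives
$$\mathbb E\|Z^r(t)-rz(t)\|^2\le r|E|\sum_j\rho_js_j^2.\qquad\square$$

*Proof of Lemma 2:* Shift the sequence $(v_n)$ by an independent uniform integer in $[0,T/\tau)$. The space $(V\cup\{0\})^{\mathbb Z}$ is compact, so the resulting laws converge along a subsequence. The limit is stationary and is supported on $V^{\mathbb Z}$.

For $n\ge0$, Algorithm 1 ensures that
$$0\le\langle z_n,v_n\rangle-\min_{v\in V}\langle z_n,v\rangle\le\Delta\|Z^r(n\tau)/r-z_n\|.$$
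The middle expression is a bounded continuous function of the sequence. Lemma 1 therefore gives (4) in the limit. In the same way, $(1+\Gamma)\|z^\star\|^2$ converges to $\frac1\tau\int_0^\tau\mathbb E\|z(t)\|^2dt$, with $z(t)$ defined by (1) for the limit process.

For $0\le t\le\tau$, the probability weights defining $z(t)$ and $z_0$ differ in total variation by $\int_0^t\mathbb P(S>u)\,du/\mathbb ES\le1/N$. Hence $\|z(t)-z_0\|\le\Delta/N$. Both vectors have mean $\bar v=\mathbb Ev_0$, so
$$\mathbb E\|z(t)\|^2\le\|\bar v\|^2+2\,\mathbb E\|z_0-\bar v\|^2+2\Delta^2/N^2.$$
Since $\|\bar v\|\ge\|z^\star\|$, this proves (5).

Under Algorithm 2, Lemma 1 is unchanged, and the same isometry gives $\sup_n\mathbb E\|\hat Z_n/r-\hat z_n\|^2=O(1/r)$. The argument above then yields (5), and (4) with $\hat z_n$. □

### B. Proof of Theorem 1

*Step 1: From options to paths.* Make $L+2$ copies of each option. In case (b), add copies of an option with label $0$ until at least half of all copies have that label. Index the copies by $i$, with option vectors $U^{(i)}$.

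Each $U^{(i)}$ has four components: the clock component, two signal components and the toll. Each is a random variable or a constant of absolute value at most $150$. Pick one of the four positions uniformly at random, the same for all $i$. Let $\Xi_i$ be that component of $U^{(i)}$, divided by $150$. Then $|\Xi_i|\le1$ and
$$\mathbb E[\Xi_i\Xi_{i'}]=\zeta\langle U^{(i)},U^{(i')}\rangle,\qquad\zeta=1/90000.$$
Given $(\Xi_i)$, draw independent signs $\varsigma_i$ with means $\Xi_i$. Then
$$\mathbb E[\varsigma_i\varsigma_{i'}]=\zeta\langle U^{(i)},U^{(i')}\rangle+d_i1\{i=i'\}$$
for some $d_i\in[0,1]$.

The network consists of $H$ diamonds in series, each with two branches of two links. For each diamond, draw an independent sample of $(\varsigma_i)$, and let path $i$ take the branch given by $\varsigma_i$. Paths $i$ and $i'$ share $1+\varsigma_i\varsigma_{i'}$ links of that diamond. Let $\delta'=\zeta\delta/4$. By the law of large numbers, we can fix $H$ and an outcome such that, for all $i$ and $i'$,
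$$\Big|\frac{\langle\mathbf 1_i,\mathbf 1_{i'}\rangle}H-1-\zeta\langle U^{(i)},U^{(i')}\rangle-d_i1\{i=i'\}\Big|\le\delta'. \tag{16}$$
The paths are distinct, since $\zeta\|U^{(i)}\|^2<\frac12$.

There is one flow type, with these paths, size $1$ and $\rho=1$. Every $z\in\operatorname{conv}V$ has squared norm at least $1$ on each diamond, so $\|z^\star\|^2\ge H$. Every path has $2H$ links, so $\Delta^2\le4H$. Thus $D\le4$.

*Step 2: Algorithm 1 produces runs.* Call update $n$ *accurate* if $|\langle Z^r(n\tau)/r-z_n,\mathbf 1_i\rangle|\le H\delta'$ for all $i$. By Lemma 1, this has probability $1-O(1/r)$, uniformly in $n$. At an accurate update, (16) shows that the weight of path $i$, divided by $rH$, is within $2\delta'$ of
$$\text{const}+\zeta\langle\bar U_n,U^{(i)}\rangle+d_i\sum_ka_k1\{\text{path }i\text{ was chosen at update }n-k\},$$
where the constant does not depend on $i$. The last term is nonnegative. It vanishes for some copy of every option, because the window has only $L+1$ entries. The chosen option is therefore $\delta$-greedy, as $4\delta'/\zeta=\delta$.

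*Step 3: High periods are costly.* Split the traffic equally over one copy of each of the $8M$ options $(\ell,q^\star,1+\gamma)$. The average of the vectors $e_\ell$ has squared norm $2/M$, so (16) gives
$$\|z^\star\|^2/H\le1+2\zeta+O(1/L).$$
Now let $n$ be high and $t\in[n\tau,(n+1)\tau]$. Then $z(t)$ is a convex combination of $v_{n-L-1},\dots,v_n$. All the corresponding options have toll $1$ and second signal component $\sqrt{1+\beta}$. By (16),
$$\|z(t)\|^2/H\ge1+\zeta(2+\beta)-\delta'.$$
Since $\|z^\star\|^2\le2H$ and $\beta=\Omega(1/\log L)$, for large $L$ we obtain
$$\frac{\|z(t)\|^2}{\|z^\star\|^2}-1\ge\frac{\zeta\beta}3. \tag{17}$$
At every other time $t\ge(L+1)\tau$, the left side is nonnegative, because $z(t)\in\operatorname{conv}V$. By Lemma 1, replacing $Z^r/r$ by $z$ changes $\Gamma$ by $o(1)$ as $r\to\infty$, uniformly in $T$.

*Step 4: Averaging over time.* In case (a), divide the updates $n\ge L+1$ into blocks of length $n_1$. With probability $1-O(1/r)$, uniformly over blocks, every update in a given block is accurate. Its choices then form the beginning of a run, since the earlier options may be arbitrary and a finite $\delta$-greedy sequence can always be extended. Proposition 1 and (17) give
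$$\liminf_{r,T\to\infty}\Gamma(r,T)\ge\zeta\beta/27.$$

In case (b), all paths are tied at time $0$, so $\ell_0=0$ with probability at least $\frac12$. For fixed $T$, all updates are accurate with probability tending to $1$. Proposition 1 and (17) give
$$\liminf_{T\to\infty}\,\liminf_{r\to\infty}\Gamma(r,T)\ge\zeta\beta/54.$$
In both cases $\beta=\Omega(1/\log N)$, which proves the theorem. □

## VIII. Concluding Remarks

For quadratic costs and bounded path diversity, periodic myopic routing loses $O(1/N)$ under the hazard rate condition mentioned in [1]. If that condition is replaced by a bounded coefficient of variation, the worst-case loss is of order $1/\log N$. Discounting past arrivals restores the $O(1/N)$ bound.

The lower bound is a worst-case statement. Its network depends on $N$, its path set is prescribed, and its constant is very small. It does not predict the behavior of a fixed FatTree or JellyFish. We leave open whether it holds when all paths are available, and whether Theorem 1(b) holds with the steady-state limit taken first. The tight rate for cost exponents $\alpha\ne1$ is also open.
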